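\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\bf Minimax estimation in functional linear models with an arbitrary stationary regressor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scalar response depends linearly on a second order stationary random function, observed on an interval of length $L$. For every spectral measure of the regressor we bound from above and below the minimax risk of estimating the slope function and its derivatives over a Sobolev ball. The spectral measure may have gaps, atoms, a singular part and any rate of decay. Both bounds have the form known for periodic regressors, with the eigenvalues replaced by an \emph{effective spectrum}, which is determined by a scalar obstacle problem for the half-Laplacian. The bounds are non-asymptotic and uniform in the spectral measure, and they agree up to constants and an arbitrarily small change of $L$. The estimator does not use the spectral measure. As applications we obtain the exact asymptotic minimax constants for exponentially decaying spectral densities, and polynomial rates whose exponent varies continuously with $L$.
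\end{abstract}

\noindent{\it Keywords:} Functional linear model, Stationary process, Derivative estimation, Minimax theory, Entire functions of exponential type, Obstacle problem.

\section{Introduction}\label{sec:intro}
In the functional linear model a response $Y$ is related to a centered random function $X$ by
\begin{equation}\label{model}
Y=\int_0^L\beta(t)X(t)\,dt+\sigma\xi,\qquad\sigma>0,
\end{equation}
where $\xi$ is an error term. The slope $\beta$ is to be estimated from $n$ independent copies of $(Y,X)$. This is an ill-posed inverse problem, whose operator is the covariance operator $T$ of $X$. Minimax rates for $\beta$ are usually derived under a hypothesis that ties $T$ to the smoothness class. Either smoothness is measured in the eigenbasis of $T$ (Hall and Horowitz, 2007), or a link condition is imposed (Cardot and Johannes, 2010; Comte and Johannes, 2012). Prediction needs less (Crambes et al., 2009; Cai and Yuan, 2012).

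Johannes (2009) proposed to rely instead on an assumption that can be checked from the data, namely second order stationarity: $\operatorname{cov}(X(t),X(t'))=c(t-t')$. He takes $L=1$ and works with the trigonometric functions as eigenfunctions of $T$. If $\lambda_j$ is the eigenvalue at frequency $j$ and $\beta$ has $p$ derivatives, his optimal rate for the $s$-th derivative is
\begin{equation}\label{circ}
\min_m\ \max\Bigl(m^{-2(p-s)},\ \frac1n\sum_{|j|<m}\frac{(1+|j|)^{2s}}{\lambda_j}\Bigr).
\end{equation}
However, stationarity alone does not give the diagonalization stated in his Proposition~A.1. The derivative of $T1$ at $t$ is $c(t)-c(t-1)$, so the constant function is an eigenfunction only if $c$ has period one. Comte and Johannes (2010) add this periodicity as an assumption and call the model circular. It excludes the Ornstein--Uhlenbeck, Mat\'ern and squared exponential covariances, and indeed every regressor with a spectral density. The original question therefore remains: how well can $\beta$ be estimated when $X$ is stationary with a given spectral measure $\mu$?

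We treat this question for every $\mu$. For each length $\ell>0$ we define a sequence $(\lambda_j(\ell))_{j\in\Z}$, the effective spectrum, through the inequality
\begin{equation}\label{intro:ineq}
\ell+\frac1{2\pi}(-\Delta)^{1/2}v(x)\ \ge\ d\bigl(x,e^{v(x)}\bigr),\qquad x\in\R .
\end{equation}
The integer $d(x,t)$ is computed from the moments of $\mu$ on the unit interval around $x$, and $\log\lambda_j(\ell)$ is the lowest level at which a solution $v$ can have its global minimum near $j$. Our main result is that \eqref{circ}, evaluated at the effective spectrum, is a lower bound for the minimax risk for every $\ell<L$ and an upper bound for every $\ell>L$.

When $\mu$ is locally regular, the effective spectrum is comparable to the spectral density, and the rates of Johannes (2009) hold without periodicity. In general it is a nonlocal function of $\mu$. For the squared exponential covariance, with any correlation length, the minimax risk over a Sobolev ball of squared radius $\rho$ is
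\[
(1+o(1))\,\rho\,\Bigl(\frac{L\log\log n}{2\log n}\Bigr)^{2(p-s)} .
\]
A circular regressor with the same spectral decay only permits the rate $(\log n)^{-(p-s)}$. For a polynomially decaying spectrum with a few gaps of logarithmic length, the exponent of the rate is a continuous, non-constant function of $L$.

Several earlier results are close to ours. Pathak et al.\ (2024) express the minimax risk over an ellipsoid, for any design, as a supremum of Bayes risks over prior covariances. Our upper bound starts from this kind of duality, which goes back to Pinsker (1980), and the task is to evaluate the supremum. For regular spectral densities the eigenvalues of $T$ were found by Widom (1963, 1964). The three regimes in Proposition~\ref{prop:exp} below correspond to his; see also Aurzada et al.\ (2008) and Janz et al.\ (2026). Eigenvalues alone do not determine our risk, which also depends on the frequencies at which the poorly observed directions lie. In density deconvolution, Meister (2007) obtained powers of $\log\log n/\log n$ for compactly supported densities, and Belomestny and Goldenshluger (2021) treat characteristic functions with structured zeros.

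On the analytic side, describing functions of exponential type by a smallest superharmonic majorant is the approach of Koosis (1992) to the theorem of Beurling and Malliavin (1962). The qualitative problem of completeness of exponentials in $L^2(\mu)$ was solved by Poltoratski (2013). We need a quantitative statement that is localized in frequency and uniform in $\mu$. The integer-valued right side of \eqref{intro:ineq} is what makes this possible for arbitrary measures.

Section~\ref{sec:not} defines the effective spectrum and states the assumptions. Section~\ref{sec:gen} contains the lower and upper bounds, and Section~\ref{sec:ex} evaluates them in three families of examples. The proofs are given in the Appendix.

\section{Notations and basic assumptions}\label{sec:not}
\paragraph{The spectral measure.}
We write $\jb x=1+|x|$ and $\jb{f,X}=\int_0^LfX$, and $\|\cdot\|$ is the norm of $L^2[0,L]$. The regressor is a real centered random element of $L^2[0,L]$ with
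\[
\E X(t)X(t')=\int_\R e^{2\pi ix(t-t')}\,\mu(dx)
\]
for a finite symmetric measure $\mu\ne0$. By Krein's extension theorem, every continuous stationary covariance on $[0,L]$ has this form. If several measures represent it, any of them may be used. For complex $f\in L^2[0,L]$ put
\[
\cF f(z)=\int_0^Lf(t)e^{-2\pi iz(t-L/2)}dt,\qquad
\|f\|_\mu^2=\int|\cF f|^2d\mu=\E|\jb{f,X}|^2 .
\]

\paragraph{The effective spectrum.}
Let $Q_x=[x-\frac12,x+\frac12)$. For $k\ge0$ and $t>0$ define
\[
e_k(x)=\min\Bigl\{\int_{Q_x}|P|^2d\mu:\ P\text{ monic of degree }k\Bigr\},\qquad
d(x,t)=\min\{k\ge0:\ e_k(x)\le t\}.
\]
Thus $e_0(x)$ is the mass of $Q_x$, and $e_1(x)$ is that mass times the variance of the frequency within $Q_x$. Since $e_{k+1}\le e_k/4$, the number $d(x,t)$ is finite. It is nonincreasing in $t$. A minimizing polynomial can be taken with all its roots in the closure of $Q_x$.

Let $\mathcal V$ be the set of real $v\in C^2(\R)$ with $\int|v(x)|\jb x^{-2}dx<\infty$. On $\mathcal V$ the half-Laplacian is
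\[
\Lambda v(x)=\frac1\pi\int_0^\infty\frac{2v(x)-v(x+h)-v(x-h)}{h^2}\,dh .
\]
For $\ell>0$ we call $v\in\mathcal V$ an \emph{$\ell$-supersolution} if
\begin{equation}\label{super}
\ell+\frac{\Lambda v(x)}{2\pi}\ \ge\ d\bigl(x,e^{v(x)}\bigr)\qquad\text{for all }x\in\R .
\end{equation}
The \emph{effective spectrum} of $\mu$ at length $\ell$ is the sequence
\begin{equation}\label{eff}
\lambda_j(\ell)=\inf\bigl\{e^{\min v}:\ v\text{ is an $\ell$-supersolution attaining its global minimum in }Q_j\bigr\},\quad j\in\Z.
\end{equation}
It is nonincreasing in $\ell$. The constant $\log\mu(\R)$ is a supersolution, so $0\le\lambda_j(\ell)\le\mu(\R)$.

The meaning of \eqref{super} is as follows. A slope is hard to detect when its Fourier transform is small in $L^2(\mu)$. On a given frequency window, the transform can achieve this by having small amplitude or by having well placed zeros. If $e^{-v}$ is its squared amplitude, then the left side of \eqref{super} is the density of zeros that it has, and the right side is the number that it needs.

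\begin{rem}\label{rem:comp}
Bounds on $\lambda_j(\ell)$ in either direction can be certified by one scalar function. A supersolution gives an upper bound. For a lower bound, let $w\in\mathcal V$ satisfy $w\le\log\tau$ outside a compact set, and let it satisfy the reverse of \eqref{super} wherever $w>\log\tau$. Every supersolution $v\ge\log\tau$ then dominates $w$. Indeed, at a positive maximum of $w-v$ we would have $\Lambda w>\Lambda v$ and $d(x,e^w)\le d(x,e^v)$, which is impossible. Since adding a positive constant preserves \eqref{super}, it follows that $\lambda_j(\ell)\ge\tau$ whenever $w>\log\tau$ on $Q_j$.\hfill$\square$
\end{rem}

\paragraph{Regularity and risk.}
Fix integers $0\le s<p$ and a number $\rho>0$. The slope is real and belongs to
\[
\cW_p^\rho=\{\beta\in H^p[0,L]:\ \|\beta\|_p^2:=\|\beta\|^2+\|\beta^{(p)}\|^2\le\rho\}.
\]
No boundary condition is imposed. The minimax risk is
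\[
\cR_n=\inf_{\tilde\beta_s}\sup_{\beta\in\cW_p^\rho}\E\|\tilde\beta_s-\beta^{(s)}\|^2,
\]
where the estimator $\tilde\beta_s$ may depend on the law of $X$. With the convention $1/0=\infty$, we compare it with
\begin{equation}\label{rate}
R_n^*(\ell)=\inf_{m\ge0}\max\Bigl(\rho\jb m^{-2(p-s)},\ \frac{\sigma^2}nV_m(\ell)\Bigr),\qquad
V_m(\ell)=\sum_{|j|<m}\frac{\jb j^{2s}}{\lambda_j(\ell)},
\end{equation}
where $m$ runs through the integers.

\paragraph{Moment assumptions.}
For the upper bound we assume that, for some $\eta\ge1$,
\begin{equation}\label{mom}
\E[\xi\mid X]=0,\qquad \E[\xi^2\mid X]\le1,\qquad
\E\jb{f,X}^4\le\eta\,\|f\|_\mu^4\quad\text{for all real }f\in L^2[0,L].
\end{equation}
A Gaussian regressor satisfies the last condition with $\eta=3$.

\section{Optimality in the general case}\label{sec:gen}
\paragraph{The lower bound.}
For each frequency $j$ we construct a slope that oscillates at this frequency and whose signal strength is at most of order $\lambda_j(\ell)$. These functions replace the trigonometric basis in Assouad's method.

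\begin{theo}\label{thm:lower}
Let $\xi$ be standard normal and independent of $X$, and let $0<\ell<L$.
\begin{itemize}
\item[(i)] There is $c>0$, depending only on $L,\ell,p$, such that for every $\mu$ and all $n,\rho,\sigma$,
\[
\cR_n\ge c\,R_n^*(\ell).
\]
\item[(ii)] Fix $\mu,\rho,\sigma$. If $j_n\to\infty$ and $\lambda_{j_n}(\ell)\le1/n$, then $\cR_n\ge(1-o(1))\,\rho\,(2\pi j_n)^{-2(p-s)}$.
\end{itemize}
Both bounds remain true if $\beta$ is known to vanish near $0$ and $L$. In particular they hold over periodic Sobolev balls.
\end{theo}

\paragraph{The upper bound.}
Regard $Sf=(\jb{f,X_i})_{i\le n}$ and $\partial^sf=f^{(s)}$ as operators on the real Hilbert space $(H^p[0,L],\|\cdot\|_p)$, with values in $\R^n$ and $L^2[0,L]$ respectively. For a linear map $A:\R^n\to L^2[0,L]$ let
\[
r(A)=\sigma^2\|A\|_{\rm HS}^2+\rho\,\|AS-\partial^s\|_{\rm op}^2 .
\]
This function is strongly convex. It has a unique minimizer $\widehat A$, which depends continuously on $X_1,\dots,X_n$. Our estimator of $\beta^{(s)}$ is
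\begin{equation}\label{est}
\widehat\beta_s=\widehat A\,(Y_1,\dots,Y_n)^t .
\end{equation}
It is the minimax linear estimator given the regressors. It uses $p$ and $\rho/\sigma^2$, but no information about $\mu$.

\begin{theo}\label{thm:upper}
Assume \eqref{mom}, and let $\ell>L$ and $\delta>0$. There are constants $C$ and $m_0$, depending only on $L,\ell,p,\eta,\delta$, such that for every $\mu$, all $n,\rho,\sigma$ and all $m\ge m_0$,
\begin{equation}\label{upper}
\sup_{\beta\in\cW_p^\rho}\E\|\widehat\beta_s-\beta^{(s)}\|^2
\le(1+\delta)\,\rho\,(2\pi m)^{-2(p-s)}+C\,\frac{\sigma^2+\rho\,\E\|X\|^2}n\,V_m(\ell).
\end{equation}
Moreover, the left side is at most $C\,(1+\rho\,\E\|X\|^2/\sigma^2)\,R_n^*(\ell)$.
\end{theo}

Under the assumptions of both theorems we thus have, for every spectral measure and every $0<\varepsilon<L$,
\begin{equation}\label{sandwich}
R_n^*(L-\varepsilon)\ \lesssim\ \cR_n\ \lesssim\ R_n^*(L+\varepsilon).
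\end{equation}

\begin{rem}
The change of length cannot simply be omitted. Let $L=1$ and let $\mu$ be carried by $\Z$, which is the circular model. Then $d\le1$, so $\lambda_j(\ell)=0$ for all $\ell\ge1$. This correctly reflects that the slope is not identifiable on any longer interval. On $[0,1]$ itself it can be estimated consistently, as long as all atoms are positive. Hence Theorem~\ref{thm:lower} fails for $\ell=L$. The circular model sits exactly at a discontinuity of the risk, and there our upper bound is uninformative and that of Johannes (2009) applies.

Such lengths are exceptional. For fixed $\mu$, the lower and upper limits of $\log R_n^*(\ell)/\log n$ are monotone in $\ell$. By \eqref{sandwich}, for all but countably many $L$ the lower and upper limits of $\log\cR_n/\log n$ equal those of $\log R_n^*(L)/\log n$.\hfill$\square$
\end{rem}

\begin{rem}
Consider the deconvolution model $dZ=(k*\beta)\,dt+\sigma n^{-1/2}dW$ on $\R$, where $\beta$ is supported in $[0,L]$ and $k\in L^2(\R)$ is any nonzero real kernel. Let the density of $\mu$ be the squared modulus of the Fourier transform of $k$. Both theorems hold in this model with the same proofs, on putting $Sf=\sqrt n\,k*f$. Since $\|Sf\|^2=n\|f\|_\mu^2$, Lemma~\ref{lem:emp} is not needed and the term $\rho\,\E\|X\|^2$ disappears. No condition on the zeros of the Fourier transform of $k$ is required.\hfill$\square$
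\end{rem}

\section{Regular spectra, infinitely smoothing regressors and gaps}\label{sec:ex}
In this section the assumptions of both theorems are in force and $\mu,L,\rho,\sigma$ are fixed. Every upper bound is attained by the estimator \eqref{est}. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors.

\paragraph{Regular spectra.}
The first result gives a local condition under which the circular formula is valid.

\begin{prop}\label{prop:reg}
Let $\upsilon>0$ satisfy $|\log\upsilon(x)-\log\upsilon(y)|\lesssim\jb{x-y}^\alpha$ for some $0<\alpha<1$. Suppose that $e_0(x)\lesssim\upsilon(x)\lesssim e_{\lfloor L\rfloor}(x)$ for all $x$. Then $\lambda_j(\ell)\asymp\upsilon(j)$ for each $0<\ell<\lfloor L\rfloor+1$, and $\cR_n$ has the order \eqref{circ} with $\lambda_j=\upsilon(j)$. In particular, if $\upsilon(x)=\jb x^{-2a}$ with $a>1/2$, then
\[
\cR_n\asymp n^{-2(p-s)/(2p+2a+1)} .
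\]
\end{prop}

\begin{rem}
The condition holds for every spectral density comparable to $\upsilon$, and so for all Mat\'ern covariances. It also allows singular spectra, and densities with infinitely many zeros such as $\sin^2(x)/x^2$. For $L=1$ it asks that each unit window have mass of order $\upsilon$, and that the variance of the frequency within the window be bounded below. The circular model violates the second requirement.\hfill$\square$
\end{rem}

\paragraph{Infinitely smoothing regressors.}
Here the two theorems give the exact constant. For $b>0$ put
\[
\kappa(\ell)=\frac{2b}\pi\int_0^{\pi/2}\Bigl(1+\frac{\sin^2\theta}{\sinh^2(\pi^2\ell/b)}\Bigr)^{-1/2}d\theta .
\]

\begin{prop}\label{prop:exp}
Let $\mu$ have a density comparable to $\exp(-b|x|^{2a})$, with $a,b>0$. Then $\cR_n=(1+o(1))\,\rho\,(2\pi m_n)^{-2(p-s)}$, where
\begin{itemize}
\item[(i)] $m_n=(b^{-1}\log n)^{1/(2a)}$ if $a<1/2$;
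\item[(ii)] $m_n=\log n/\kappa(L)$ if $a=1/2$;
\item[(iii)] $m_n=\dfrac{\log n}{2\pi L\,(1-\frac1{2a})\log\log n}$ if $a>1/2$.
\end{itemize}
\end{prop}

\begin{rem}
For a circular regressor with this decay, the rate is $(\log n)^{-(p-s)/a}$ for every $a$. With a continuous spectrum this order is correct only for $a\le1/2$. Beyond that value, faster decay changes only the constant. The estimator then recovers frequencies at which the spectral density is smaller than every power of $1/n$.\hfill$\square$
\end{rem}

\paragraph{Gaps and spectral lines.}
In the last example a continuous spectrum with sparse gaps is superposed with a component of period $L_0$. Let $a>1/2$, $\gamma>0$ and $0\le L_0<L$, and put
\[
\mu(dx)=\jb x^{-2a}\Bigl(\mathbf 1\{x\notin G\}\,dx+\sum_{i\in\Z}\delta_{i/L_0}(dx)\Bigr),\qquad
G=\bigcup_{k\ge1}\bigl\{x:\ \bigl||x|-e^k\bigr|<\gamma k\bigr\}.
\]
The atoms are omitted when $L_0=0$.

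\begin{prop}\label{prop:gap}
For this spectral measure,
\[
\lim_{n\to\infty}\frac{\log\cR_n}{\log n}=-\frac{2(p-s)}{2p+2a+\max\{1,\ 2\pi\gamma(L-L_0)\}} .
\]
\end{prop}

\begin{rem}
The gaps remove a set of measure $O(\log^2m)$ from $[-m,m]$, and yet they can make the exponent arbitrarily small. Within a gap, the periodic component acts as if it shortened the interval by one period.\hfill$\square$
\end{rem}

\appendix
\section{Appendix}
\subsection{Proofs of Section \ref{sec:gen}}
We first fix notation. The closed disc with center $z$ and radius $r$ is $D(z,r)$. The Riesz measure of a subharmonic function $U$ is $\Delta U/(2\pi)$. For $v\in\mathcal V$, the Poisson integral $\Pi_yv(x)$ at height $y\ge0$ is continuously differentiable up to the boundary, where its $y$-derivative is $-\Lambda v(x)$. We write $h_N(z)=(\sin(cz)/(cz))^N$, where $c>0$ is always chosen so small that the exponential type $Nc$ fits into the available difference of lengths.

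We use basic potential theory as in Ransford (1995), and two facts about entire functions (Koosis, 1988, Chapter III). First, $\cF$ maps $L^2[0,L]$ isometrically onto the entire functions of exponential type at most $\pi L$ that are square integrable on $\R$. Second, if $F\not\equiv0$ has type at most $\pi\ell$ and is bounded on $\R$, then $\log|F|$ is Poisson integrable and
\begin{equation}\label{poisson}
\log|F(x+iy)|\le\pi\ell|y|+\Pi_{|y|}\log|F|(x).
\end{equation}
The proofs rely on Lemmas \ref{lem:flat}--\ref{lem:emp}, which are given at the end of this subsection. Throughout the subsection, constants do not depend on $\mu$.

\paragraph{Proof of the lower bound.}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Let $m$ be the largest integer with $\sigma^2V_m(\ell)/n\le\rho\jb m^{-2(p-s)}=:r$. Then $R_n^*(\ell)\le r$ and $\sigma^2V_{m+1}(\ell)/n>4^{-p}r$. We can therefore choose numbers $\tau_j>\lambda_j(\ell)$, $|j|\le m$, such that $b_j^2=\sigma^2/(n\tau_j)$ satisfies
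\[
\sum_{|j|\le m}\jb j^{2s}b_j^2=4^{-p}r .
\]
Let $f_j$ be the function given by Lemma \ref{lem:construct} for $\tau_j$ and $N=p+2$. Since $\|f_j\|=1$ and $|\cF f_j(x)|\le C\jb{x-j}^{-p-2}$, Plancherel's identity gives, for $0\le k\le p$,
\[
\|f_j^{(k)}\|\asymp\jb j^k,\qquad
\Bigl|\int f_i^{(k)}\overline{f_j^{(k)}}\Bigr|\le C\jb i^k\jb j^k\jb{i-j}^{-2}.
\]
Fix a large integer $B$. On each residue class modulo $B$ the normalized Gram matrices are diagonally dominant, so that
\begin{equation}\label{riesz}
\Bigl\|\sum_ja_jf_j^{(k)}\Bigr\|^2\asymp\sum_j|a_j|^2\jb j^{2k},\qquad0\le k\le p .
\end{equation}
Choose a class $J$ with $\sum_{j\in J}\jb j^{2s}b_j^2\ge4^{-p}r/B$. Put $\beta_\theta=c_0\sum_{j\in J}\theta_jb_jf_j$ for $\theta\in\{-1,1\}^J$. By \eqref{riesz}, $\|\beta_\theta\|_p^2\le Cc_0^2\jb m^{2(p-s)}r\le\rho$ if $c_0$ is small.

The functions $\beta_\theta$ are complex. Consider the experiment in which each regressor comes with two responses, with slopes $\re\beta_\theta$ and $\im\beta_\theta$ and independent errors. Applying an estimator to each set of responses shows that the minimax risk for $\beta_\theta^{(s)}$ in this experiment is at most $2\cR_n$. If $\theta$ and $\theta'$ differ only at $j$, the Kullback--Leibler divergence is $2nc_0^2b_j^2\|f_j\|_\mu^2/\sigma^2\le Cc_0^2\le1$. Assouad's lemma (Tsybakov, 2009, Section 2.7) and \eqref{riesz} now give $2\cR_n\ge c\sum_{j\in J}\jb j^{2s}b_j^2\ge c'r$.

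(ii) Take $j=j_n$ and $\tau=2/n$ in Lemma \ref{lem:construct}, and let $g=\re f_j$. The transforms of $f_j$ and $\bar f_j$ concentrate at $j$ and $-j$. Hence $\|g^{(k)}\|^2=(\frac12+o(1))(2\pi j)^{2k}$ for $0\le k\le p$. Also $\|g\|_\mu^2\le\|f_j\|_\mu^2\le C/n$. Let $\beta=\sqrt\rho\,g/\|g\|_p$. The divergence between the laws $P_\pm$ of the sample under $\pm\beta$ is $O(j^{-2p})$. Since $\|h-\beta^{(s)}\|^2+\|h+\beta^{(s)}\|^2\ge2\|\beta^{(s)}\|^2$ for every $h$, we obtain
\[
\cR_n\ge\|\beta^{(s)}\|^2\int\min(dP_+,dP_-)=(1-o(1))\,\rho\,(2\pi j)^{-2(p-s)}.\qedhere
\]
\end{proof}

\paragraph{Proof of the upper bound.}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Given the regressors, the risk of $\widehat\beta_s$ on $\cW_p^\rho$ is at most $r(\widehat A)\le r(0)\le C\rho$. This bound covers the values $m<m_0$ in \eqref{rate}, so the last assertion follows from \eqref{upper}. To prove \eqref{upper} we may assume $V_m=V_m(\ell)<\infty$.

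The complement of the event in Lemma \ref{lem:emp} contributes at most $C\rho/n$ to the risk. This is covered by the last term of \eqref{upper}, because $V_m\ge1/\mu(\R)=L/\E\|X\|^2$. It remains to bound $r(\widehat A)$ on that event.

\emph{Step 1: duality.} We have $r(A)=\max_\Omega r(A,\Omega)$, where
\[
r(A,\Omega)=\sigma^2\|A\|_{\rm HS}^2+\tr\bigl((AS-\partial^s)\Omega(AS-\partial^s)^*\bigr)
\]
and $\Omega$ runs through the nonnegative operators on $H^p$ of trace at most $\rho$. This set is convex and weak$^*$ compact. The function $r(A,\Omega)$ is convex in $A$. It is affine and weak$^*$ continuous in $\Omega$, since $\partial^s$ is compact. By the minimax theorem of Sion (1958), $r(\widehat A)=\max_\Omega\inf_Ar(A,\Omega)$.

The choice $A=\partial^s\Omega S^*(S\Omega S^*+\sigma^2)^{-1}$ gives $r(A,\Omega)=\tr(\partial^s\Sigma(\partial^s)^*)$, where
\[
\Sigma=\Omega-\Omega S^*(S\Omega S^*+\sigma^2)^{-1}S\Omega,\qquad0\le\Sigma\le\Omega,\qquad S\Sigma S^*\le\sigma^2 .
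\]
Write $\Sigma=\sum_kf_k\otimes f_k$ with orthogonal $f_k\in H^p$. Then $\sum_k\|f_k\|_p^2\le\rho$, and we must bound $\sum_k\|f_k^{(s)}\|^2$. Every $f=\sum_ka_kf_k$ with $\sum_k|a_k|^2\le1$ satisfies $\|Sf\|^2\le\sigma^2$ and $\|f\|^2\le\rho$. By Lemma \ref{lem:emp} it therefore satisfies
\begin{equation}\label{smallmu}
\|f\|_\mu^2\le C\Delta_n,\qquad\Delta_n=(\sigma^2+\rho\,\E\|X\|^2)/n .
\end{equation}

\emph{Step 2: one frequency.} For each $\delta'>0$ there is $C_1$ such that, for all $f\in L^2[0,L]$ and $x\in\R$,
\begin{equation}\label{point}
|\cF f(x)|^2\le C_1\|f\|_\mu^2\sum_{|j-x|\le C_1}\frac1{\lambda_j(\ell)}
+\delta'\int\frac{|\cF f(y)|^2}{\jb{y-x}^{2s+2}}\,dy,
\end{equation}
provided the sum is finite. To see this, let $F(z)=\cF f(z)h_{s+1}(z-x)$, which has type at most $\pi\ell_0$ for a fixed $\ell_0<\ell$. Let $M=\sup_\R|F|$. Then $M^2\le\ell_0\int|F|^2$, which is at most a constant $C_0$ times the integral in \eqref{point}. If $|F(x)|^2\le\delta'M^2/C_0$, we are done. Otherwise Lemma \ref{lem:super} applies to $F/M$. It gives $\lambda_j(\ell)\le C_1\|f\|_\mu^2/M^2$ for some $j$ with $|j-x|\le C_1$, and \eqref{point} follows again.

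\emph{Step 3: summation.} Let $K(x)=\sum_k|\cF f_k(x)|^2$. For given $x$, choose the coefficients $a_k$ so that $|\cF f(x)|^2=K(x)$. Then $|\cF f|^2\le K$ everywhere. Put $m'=m-C_1-1$. For $|x|\le m'$, \eqref{smallmu} and \eqref{point} give
\[
K(x)\le C\Delta_n\sum_{|j-x|\le C_1}\frac1{\lambda_j(\ell)}+\delta'\int\frac{K(y)}{\jb{y-x}^{2s+2}}\,dy .
\]
Define the finite quantities
\[
I_1=\int_{|x|\le m'}\jb x^{2s}K(x)\,dx,\qquad
I_2=(2\pi m')^{2s}\int_{|x|>m'}K(x)\,dx,\qquad
I_3=\rho(2\pi m')^{-2(p-s)} .
\]
For $|x|\le m'$ we have $\jb x\le\min(\jb y,2\pi m')\jb{x-y}$. Integrating the bound on $K$ thus yields
\[
I_1\le C\Delta_nV_m+2\delta'(I_1+I_2).
\]
Lemma \ref{lem:boundary}, summed over $k$, shows that $I_2$ and $\sum_k\|f_k^{(s)}\|^2$ are both at most $C_\delta I_1+(1+\delta)I_3$. Here $C_\delta$ does not depend on $\delta'$. Choose $\delta'$ so that $2\delta'(1+C_\delta)\le1/2$ and $4\delta'(1+\delta)C_\delta\le\delta$. Then $I_1\le2C\Delta_nV_m+4\delta'(1+\delta)I_3$, and hence
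\[
\sum_k\|f_k^{(s)}\|^2\le C'\Delta_nV_m+(1+2\delta)I_3 .
\]
Since $m'/m\to1$ as $m\to\infty$ and $\delta$ is arbitrary, this proves \eqref{upper}.
\end{proof}

\paragraph{Technical assertions.}
The first lemma shows that a factor $1+\delta$ in front of a subharmonic function absorbs all local errors, however large its local Riesz mass is. This is the source of the uniformity in $\mu$.

\begin{lem}\label{lem:flat}
Let $\ell,\delta,K>0$ and $R\ge1$. There is a constant $C$ with the following property. Let $U\not\equiv-\infty$ be subharmonic on $\C$ with Riesz measure $\nu$, and suppose $U(z)\le\pi\ell|\im z|$. Then for $x\in\R$ and $t\in D(x,R)$ with $U(t)>-\infty$,
\begin{align}
(1+\delta)\sup_{D(x,R)}U+K\nu(D(x,2R))&\le U(t)+\int\log^+\frac1{|t-\zeta|}\,\nu(d\zeta)+C,\label{flat1}\\
(1+\delta)\sup_{D(x,R)}U+K\nu(D(x,2R))&\le\int_{Q_x}U(y)\,dy+C.\label{flat2}
\end{align}
\end{lem}

\begin{proof}
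Let $x=0$ and let $H$ be large in terms of $R,\delta,K$. On the disc $|z|<H$, the function $w=\pi\ell H-U$ is nonnegative and superharmonic. Hence $w=w_0+\int_{|\zeta|<H}g(\cdot,\zeta)\,\nu(d\zeta)$, where $w_0\ge0$ is harmonic and
\[
g(z,\zeta)=\log\frac{|H^2-z\bar\zeta|}{H|z-\zeta|}.
\]
Let $t,z\in D(0,R)$. Harnack's inequality gives $w_0(t)\le(1+\delta)w_0(z)$, and also $g(t,\zeta)\le(1+\delta)g(z,\zeta)$ when $|\zeta|\ge\sqrt H$. When $|\zeta|<\sqrt H$, we have $g(z,\zeta)\ge\frac12\log H-1$ and $|z-\zeta|\le(1+2R)\max(1,|t-\zeta|)$. Therefore
\[
g(t,\zeta)-\log^+\frac1{|t-\zeta|}+K\le g(z,\zeta)+\log(1+2R)+1+K\le(1+\delta)g(z,\zeta).
\]
Integrating against $\nu$ gives \eqref{flat1} with $C=\delta\pi\ell H$.

The integral of $\log^+(1/|t-\zeta|)$ over $t\in Q_0$ is at most $2$, and it vanishes for $|\zeta|>2R$. So \eqref{flat2} follows by averaging \eqref{flat1} with $K+2$ in place of $K$.
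\end{proof}

The next two lemmas pass from entire functions to supersolutions and back.

\begin{lem}\label{lem:super}
Let $0<\ell_0<\ell$ and $\delta>0$. There is $C=C(\ell_0,\ell,\delta)$ with the following property. Let $F$ be entire of type at most $\pi\ell_0$, with $|F|\le1$ on $\R$ and $|F(x_0)|\ge\delta$ at a real point $x_0$. Then $\lambda_j(\ell)\le C\int|F|^2d\mu$ for some $j$ with $|j-x_0|\le C$.
\end{lem}

\begin{proof}
After multiplying by $h_1(z-x_0)$ and increasing $\ell_0$ slightly, we may assume that also $|F(x)|\le C\jb{x-x_0}^{-1}$. Choose a smooth even $\psi\ge0$, supported in $[-1,1]$, with $\int\psi=\ell/\ell_0$ and $\psi>1$ on $[-\frac12,\frac12]$. The function $\Psi(x+iy)=\Pi_{|y|}\psi(x)$ is continuous. So there is $r\in(0,\frac12)$ such that $\Psi\ge1$ within distance $r$ of $[-\frac12,\frac12]$.

Put $u=\psi*\log|F|\in\mathcal V$. Fix $x\in\R$. Let $P$ be the monic polynomial whose roots are the zeros of $F$ within distance $r$ of $Q_x$, counted with multiplicity.

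\emph{The degree of $P$.} The entire function $F/P$ has type at most $\pi\ell_0$ and is bounded on $\R$. Convolving $\log|F/P|$ with $\psi$ in the real direction gives a subharmonic function. Let $w$ be its restriction to $\R$. By \eqref{poisson}, its value at $t+iy$ is at most
\[
\pi\ell|y|+\Pi_{|y|}w(t)=w(t)+(\pi\ell-\Lambda w(t))|y|+o(|y|),
\]
locally uniformly in $t$. The mean value inequality on small circles about $x$ forces $\Lambda w(x)\le\pi\ell$.

The Poisson integral of $\log|\cdot-\zeta|$ at $(x,y)$ is $\log|x-\re\zeta+i(y+|\im\zeta|)|$. It follows that $\Lambda(\psi*\log|\cdot-\zeta|)(x)=-\pi\Psi(x-\zeta)$. Summing over the roots of $P$, we obtain
\begin{equation}\label{deg}
\deg P\le\ell-\Lambda u(x)/\pi .
\end{equation}

\emph{The size of $P$.} Let $\nu$ count the zeros of $F$. For $t\in Q_x$ with $F(t)\ne0$,
\[
\log\Bigl|\frac{F(t)}{P(t)}\Bigr|\ge\log|F(t)|+\int\log^+\frac1{|t-\zeta|}\,\nu(d\zeta)-\log(2/r)\,\nu(D(x,2)).
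\]
By \eqref{flat1}, the right side is at least $(\ell/\ell_0)\sup_{D(x,1)}\log|F|-C\ge u(x)-C$. By continuity, $|P|\le e^{C-u(x)}|F|$ on all of $Q_x$.

Let $\tau>\int|F|^2d\mu$ and $v=\log\tau+2C-2u$. We have shown that $\int_{Q_x}|P|^2d\mu\le e^{v(x)}$. Together with \eqref{deg}, this says that $v$ is an $\ell$-supersolution.

Finally, $u(x_0)\ge-C$ by \eqref{flat2}, applied at $x_0\pm\frac12$, while $u(x)\le C-\log\jb{x-x_0}$ for all $x$. So $v$ attains its minimum within a bounded distance of $x_0$, at a point that does not depend on $\tau$, and $\min v\le\log\tau+C$. Letting $\tau$ decrease to $\int|F|^2d\mu$ proves the lemma.
\end{proof}

With an $\ell$-supersolution $v$ that attains its minimum at $x_0$ we associate the function
\begin{equation}\label{defU}
U(x+iy)=\pi\ell|y|+\tfrac12\Pi_{|y|}\bigl(v(x_0)-v\bigr)(x).
\end{equation}
It is continuous, and it satisfies $U\le\pi\ell|y|$ and $U(x_0)=0$. Computing the jump of its normal derivative across $\R$ shows that it is subharmonic. Its Riesz measure $\nu$ is carried by $\R$ and has the density
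\begin{equation}\label{defnu}
\nu(x)=\ell+\Lambda v(x)/(2\pi)\ge d(x,e^{v(x)}).
\end{equation}

\begin{lem}\label{lem:construct}
Let $0<\ell<L$ and let $N\ge1$ be an integer. There is $C=C(L,\ell,N)$ with the following property. For every $j\in\Z$ and $\tau>\lambda_j(\ell)$ there is a complex function $f$, with compact support in $(0,L)$, such that
\[
\|f\|=1,\qquad|\cF f(x)|\le C\jb{x-j}^{-N}\quad(x\in\R),\qquad\|f\|_\mu^2\le C\tau .
\]
\end{lem}

\begin{proof}
Take an $\ell$-supersolution $v$ with minimum at $x_0\in Q_j$ and $e^{v(x_0)}\le\tau$. Let $U$ and $\nu$ be as in \eqref{defU} and \eqref{defnu}. Choose $\varepsilon\in(0,1)$ so that $q=(1+\varepsilon)^2/(1-\varepsilon)$ satisfies $q\ell<L$. Put $B=\lceil1/\varepsilon\rceil$. Then choose $R\ge2$ so that $R'=R+2B+1$ satisfies $(R'/R)^2\le1+\varepsilon$.

\emph{Step 1: good points.} Call $y\in\R$ good if
\begin{equation}\label{good}
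q\sup_{D(y,R'+2)}U\le U(y)+C_0 .
\end{equation}
We claim that, for a suitable $C_0$, the other points have measure at most $\omega=\varepsilon/(2B)$ in each $Q_x$. Let $M=\sup_{D(x,R'+3)}U$ and $\delta=(q-1)\omega$. By \eqref{flat2}, the nonnegative function $M-U$ has integral at most $C-\delta M$ over $Q_x$. By Markov's inequality, $M-U\le C/\omega-(q-1)M$ outside a set of measure $\omega$. This is \eqref{good} with $C_0=C/\omega$.

\emph{Step 2: placing the zeros.} For each $i\in\Z$ choose an integer $t_i\in[iB,(i+1)B-1]$ with
\[
\nu([t_i,t_i+1])\le\varepsilon\,\nu([iB,(i+1)B]).
\]
For $\theta\in[0,1)$ consider the points $\theta+t$, $t=t_i,\dots,t_{i+1}$. There are at most $2B$ of them, so all are good for a set of $\theta$ of measure at least $1-\varepsilon$. The integral of $\sum_t\nu(\theta+t)$ over $\theta$ equals $\nu([t_i,t_{i+1}+1])$. We can therefore fix $\theta_i$ for which all these points are good and
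\[
\sum_{t=t_i}^{t_{i+1}}\nu(\theta_i+t)\le\frac{\nu([t_i,t_{i+1}+1])}{1-\varepsilon}.
\]
Let $\mathcal Y$ be the family of all points chosen in this way. The windows $Q_y$ of the $i$-th group cover $[t_i+\frac12,t_{i+1}+\frac12)$. Hence the windows $Q_y$, $y\in\mathcal Y$, cover $\R$, and they do so with bounded overlap.

For $y\in\mathcal Y$ let $P_y$ be a monic polynomial of degree $d(y,e^{v(y)})\le\nu(y)$, with roots in the closure of $Q_y$, such that $\int_{Q_y}|P_y|^2d\mu\le e^{v(y)}$. Let $Z$ be the multiset of all their roots. Let $I$ be an interval and $I'$ its $(2B+1)$-neighborhood. Summing over the groups that have a root in $I$ gives
\begin{equation}\label{count}
\#(Z\cap I)\le\frac{1+\varepsilon}{1-\varepsilon}\,\nu(I').
\end{equation}

\emph{Step 3: a weight with poles at $Z$.} We use a device of Berndtsson and Ortega-Cerd\`a (1995). Let $\Gamma(z)=\log(|z|/R)+\frac12(1-|z|^2/R^2)$ for $|z|\le R$, and $\Gamma(z)=0$ otherwise. Then $\Gamma(z)\le\min(0,\log|z|)$. Moreover, $\Delta\Gamma/(2\pi)$ is the unit mass at $0$ minus the uniform distribution on $D(0,R)$. Let $\bar U(z)$ be the mean of $U$ over $D(z,R')$, and put
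\[
\varphi(z)=q\bar U(z)+\sum_{\zeta\in Z}\Gamma(z-\zeta).
\]
The absolutely continuous part of $\Delta\varphi/(2\pi)$ has the density
\[
\frac{q\,\nu(D(z,R'))}{\pi R'^2}-\frac{\#(Z\cap D(z,R))}{\pi R^2},
\]
which is nonnegative by \eqref{count}. So $\varphi$ is subharmonic. We have $\varphi(z)\le q\pi\ell(|\im z|+R')$ everywhere. By \eqref{good} we also have
\begin{equation}\label{philocal}
\varphi(z)\le U(y)+C_0+\log|P_y(z)|\qquad\text{for }y\in\mathcal Y,\ z\in D(y,2).
\end{equation}

Let $z_0=x_0+i(R+1)$. On $D(z_0,1)$ all the terms $\Gamma(z-\zeta)$ vanish. The function $3\pi\ell R'-U$ is nonnegative on $D(x_0,3R')$, and its mean there is at most $3\pi\ell R'$ because $U(x_0)=0$. Hence $\varphi\ge-C$ on $D(z_0,1)$.

\emph{Step 4: the entire function.} Theorem 4.4.2 of H\"ormander (1990) states that, for subharmonic $\varphi$, the equation $\bar\partial w=g$ has a solution with
\[
\int_\C|w|^2e^{-2\varphi}(1+|z-z_0|^2)^{-2}\le\int_\C|g|^2e^{-2\varphi},
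\]
whenever the right side is finite. Apply it to $g=\bar\partial\chi/(z-z_0)$, where $\chi$ is a standard cut-off function supported in $D(z_0,1)$ and equal to one near $z_0$. Then $F_0=\chi-(z-z_0)w$ is entire, $F_0(z_0)=1$, and
\[
\int_\C|F_0|^2e^{-2\varphi}\jb{z-x_0}^{-6}\le C .
\]
The mean value inequality on unit discs gives $|F_0(z)|\le C\jb{z-x_0}^3e^{q\pi\ell|\im z|}$. By \eqref{philocal}, the function $F_0/P_y$ is square integrable on $D(y,2)$ and so has no poles in its interior. The mean value inequality now gives
\[
|F_0(x)|\le C\jb{x-x_0}^3e^{U(y)}|P_y(x)|,\qquad x\in Q_y .
\]
Put $F(z)=F_0(z)h_{N+3}(z-x_0)$, of type less than $\pi L$. Then $|F(x)|\le C\jb{x-j}^{-N}$. Since $2U(y)+v(y)=v(x_0)$,
\[
\int|F|^2d\mu\le C\sum_{y\in\mathcal Y}\jb{y-x_0}^{-2N}e^{2U(y)+v(y)}\le C\tau .
\]
By the Paley--Wiener theorem, $F=\cF f$ for some $f$ with compact support in $(0,L)$. From $|F(z_0)|\ge1$ we get $\|f\|\ge1/C$. Dividing $f$ by its norm completes the proof.
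\end{proof}

The next lemma shows that the absence of boundary conditions costs nothing, even in the leading constant.

\begin{lem}\label{lem:boundary}
For $\delta>0$ there are $C_\delta$ and $m_1$, depending only on $L,p,\delta$, with the following property. For real $m\ge m_1$ and $f\in H^p[0,L]$, both $\|f^{(s)}\|^2$ and $(2\pi m)^{2s}\int_{|x|>m}|\cF f|^2$ are at most
\[
C_\delta\int_{|x|\le m}\jb x^{2s}|\cF f(x)|^2dx+(1+\delta)(2\pi m)^{-2(p-s)}\|f^{(p)}\|^2 .
\]
\end{lem}

\begin{proof}
Put
\[
E^2=\sum_{k<p}m^{2p-2k-1}\bigl(|f^{(k)}(0)|^2+|f^{(k)}(L)|^2\bigr),\qquad
I^2=\int_{m/2\le|x|\le m}|\cF f|^2 .
\]
We first show that, for each $\varepsilon>0$ and all large $m$,
\begin{equation}\label{jets}
E\le C_\varepsilon m^pI+\varepsilon\|f^{(p)}\| .
\end{equation}
For $\phi\in C_c^\infty(\frac12,1)$ let $\Phi(t)=\int\phi(x)e^{-2\pi ixt}dx$. The map $\phi\mapsto((\Phi^{(i)}(0))_{i<p},\Phi|_{(0,\infty)})$ has dense range in $\C^p\times L^2(0,\infty)$. Indeed, an annihilating functional yields a polynomial and a function in the Hardy space of a half-plane whose sum vanishes on $(\frac12,1)$. By boundary uniqueness the sum vanishes on $\R$. The polynomial is then square integrable, so both terms are zero.

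Given $k<p$, we can thus choose $\Phi$ with $\|\Phi\|_{L^2(0,\infty)}\le\varepsilon$ and $|\Phi^{(i)}(0)-\mathbf 1\{i=p-1-k\}|\le\varepsilon$ for all $i<p$. For large $m$ we also have $|\Phi^{(i)}(mL)|\le\varepsilon$. The integral $m^{p+1/2}\int_0^Lf(t)\Phi^{(p)}(mt)\,dt$ is bounded in modulus by $C_\varepsilon m^pI$. Integrating it by parts $p$ times gives
\[
m^{p-k-1/2}|f^{(k)}(0)|\le C_\varepsilon m^pI+\varepsilon\|f^{(p)}\|+2p\varepsilon E .
\]
The same bound holds at $L$ by reflection. Summing over $k$, absorbing the last term and renaming $\varepsilon$ proves \eqref{jets}.

Next, multiply the Taylor polynomials of $f$ of degree $p-1$ at $0$ and at $L$ by smooth cut-offs of width $1/m$, and let $f_1$ be the sum. Then $\|f_1^{(k)}\|\le Cm^{k-p}E$ for $0\le k\le p$, and $f-f_1$, extended by zero, belongs to $H^p(\R)$. Apply Plancherel's identity to $f-f_1$ and split the integral at $|x|=m$. This shows that the square root of each of the two quantities in the lemma is at most
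\[
\Bigl(\int_{|x|\le m}|2\pi x|^{2s}|\cF f|^2\Bigr)^{1/2}+(2\pi m)^{s-p}\|f^{(p)}\|+Cm^{s-p}E .
\]
Inserting \eqref{jets} with a small $\varepsilon$ and squaring gives the assertion.
\end{proof}

\begin{lem}\label{lem:emp}
Under \eqref{mom}, with probability at least $1-\exp(-n/(128\eta^2))$,
\[
n\|f\|_\mu^2\le(32\eta)^2\Bigl(\sum_{i=1}^n|\jb{f,X_i}|^2+\|f\|^2\,\E\|X\|^2\Bigr)\qquad\text{for all }f\in L^2[0,L].
\]
\end{lem}

\begin{proof}
This is the small-ball argument of Koltchinskii and Mendelson (2015). It suffices to consider real $f$ with $\|f\|_\mu=1$ and $\|f\|^2\E\|X\|^2\le n/(32\eta)^2$. Let $\phi(t)=\min(|t|,1)$. The Paley--Zygmund inequality gives $\E\phi(\jb{f,X})\ge1/(4\eta)$.

Let $W$ be the supremum over these $f$ of $\E\phi(\jb{f,X})-n^{-1}\sum_i\phi(\jb{f,X_i})$. Symmetrization and contraction give $\E W\le1/(16\eta)$. By the bounded differences inequality, $W\le1/(8\eta)$ with the stated probability. On that event $n^{-1}\sum_i\jb{f,X_i}^2\ge(8\eta)^{-2}$ for all such $f$.
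\end{proof}

\subsection{Proofs of Section \ref{sec:ex}}
Constants may now depend on the parameters of the examples. To bound $\lambda_j(\ell)$ from below, we take an arbitrary $\ell$-supersolution $v$ with minimum $\log\tau$ at $x_0\in Q_j$, and we use the function $U$ of \eqref{defU}.

Suppose that $\mu$ dominates $\vartheta$ times Lebesgue measure on $[x-1,x+1]$. The monic Legendre polynomial of degree $k$ on a unit interval has squared norm $(2k+1)^{-1}\binom{2k}k^{-2}\ge e^{-4k}$. So \eqref{defnu} gives $v\ge\log\vartheta-4\nu$ on $Q_x$. By \eqref{flat2} with $K=2$,
\begin{equation}\label{hard}
(1+\delta)\sup_{D(x,R)}U\le\tfrac12\log(\tau/\vartheta)+C(\ell,\delta,R).
\end{equation}
Taking $R\ge|x-x_0|$ shows in particular that all $\lambda_j(\ell)$ are positive in Propositions \ref{prop:exp} and \ref{prop:gap}.

We will also use the function $\re\sqrt{R^2-z^2}$. It is harmonic on the slit plane $\Omega_R=\C\setminus\{x\in\R:|x|\ge R\}$, it vanishes on the slits, and it is at least $|\im z|$. The maximum principle is applied only to subharmonic functions that are bounded above, so finitely many boundary points, including infinity, may be disregarded.

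\paragraph{Regular spectra.}
\begin{proof}[Proof of Proposition \ref{prop:reg}]
At the minimum of a supersolution we have $\Lambda v(x_0)\le0$, and so $d(x_0,\tau)\le\lfloor\ell\rfloor\le\lfloor L\rfloor$. Hence $\tau\ge e_{\lfloor L\rfloor}(x_0)\gtrsim\upsilon(j)$.

Conversely, let $v(x)=\log\upsilon(j)+C(H^2+(x-j)^2)^{\alpha/2}$. If $C$ is large, then $e^v\ge e_0$ for every $H\ge1$, so that $d(x,e^{v(x)})=0$. The second differences of $(1+x^2)^{\alpha/2}$ with step $h$ are $O(\min(h^2,h^\alpha))$, uniformly in $x$. By scaling, $|\Lambda v|\lesssim H^{\alpha-1}$. Thus $v$ is an $\ell$-supersolution for some $H$ independent of $j$, and $\lambda_j(\ell)\lesssim\upsilon(j)$. The rates follow from \eqref{sandwich}.
\end{proof}

\paragraph{Infinitely smoothing regressors.}
\begin{proof}[Proof of Proposition \ref{prop:exp}]
In the three cases, let $E_\ell(j)$ be $bj^{2a}$, $\kappa(\ell)j$ and $2\pi\ell(1-\frac1{2a})j\log j$ respectively. Then $E_L(m_n)/\log n\to1$. We prove two statements.
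\begin{itemize}
\item[(a)] $\log(1/\lambda_j(\ell))\le(1+o(1))E_\ell(|j|)$ as $|j|\to\infty$.
\item[(b)] For $\ell_0<\ell$ there are integers $j_k\to\infty$ with $j_{k+1}/j_k\to1$ and $\log(1/\lambda_{j_k}(\ell))\ge(1-o(1))E_{\ell_0}(j_k)$.
\end{itemize}
These suffice. Fix $\varepsilon>0$ and take the lengths close to $L$. By (a), the last term of \eqref{upper} at $m=\lfloor(1-\varepsilon)m_n\rfloor$ is bounded by a negative power of $n$. By (b), Theorem \ref{thm:lower}(ii) applies with a frequency $(1+\varepsilon+o(1))m_n$. Now let $\varepsilon$ and $\delta$ tend to zero.

\emph{Case (i).} Both statements follow from Proposition \ref{prop:reg}.

\emph{Case (ii).} Let $R>0$, $\varsigma=\sinh(\pi^2\ell/b)$ and $R_0=R\tanh(\pi^2\ell/b)$. With principal branches, the function
\[
W(z)=\frac b\pi\arcsin\Bigl(\varsigma\sqrt{R^2/z^2-1}\Bigr)
\]
maps the first quadrant onto the half-strip $\{0<\re W<b/2,\ \im W<0\}$. On the boundary, $\re W=b/2$ on $(0,R_0)$, $\im W=0$ on $(R_0,R)$, and $\re W=0$ on $(R,\infty)$ and on the imaginary axis. At infinity $W=-i\pi\ell+O(|z|^{-2})$.

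Let $\widetilde U(z)=\re\int_R^zW$, extended evenly across both axes. Then $\widetilde U-\pi\ell|y|$ is bounded, and $\partial_y\widetilde U\ge0$ for $y>0$. Also, $\widetilde U$ is harmonic off the set $E=\{x\in\R:\ |x|\le R_0\text{ or }|x|\ge R\}$. Integrating the inverse of the decreasing function $\re W$ gives
\[
-2\widetilde U(0)=\frac{2b}\pi\int_0^{\pi/2}\frac{R\varsigma\,d\theta}{\sqrt{\varsigma^2+\sin^2\theta}}=\kappa(\ell)R .
\]
On $\R$ we therefore have $\widetilde U=0$ for $|x|\ge R$ and $\widetilde U<0$ for $|x|<R$. Moreover $2\widetilde U(x)\le b|x|-\kappa(\ell)R$, with equality for $|x|\le R_0$.

Let $\psi$ be a smooth probability density supported in $[-1,1]$, and put $v=C-\kappa(\ell)R-2\psi*\widetilde U$ on $\R$. Then $\Lambda v\ge-2\pi\ell$, and $e^v\ge e_0$ if $C$ is large. So $v$ is a supersolution, and it attains its minimum at every $x\ge R+1$. Taking $R=j-1$ proves (b).

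For (a), take an arbitrary supersolution and put $R=|x_0|+1$. Suppose that $\log(1/\tau)\ge(1+\delta)\kappa(\ell)R+C_\delta$ with $C_\delta$ large. Then \eqref{hard} gives $U\le\widetilde U$ on $[-R_0,R_0]$, and hence on $E$. By the maximum principle $U\le\widetilde U$ everywhere. This contradicts $U(x_0)=0>\widetilde U(x_0)$, and (a) follows.

\emph{Case (iii).} For (a), put $R=(1+\delta)|x_0|$ and $r=|x_0|^{1/(2a)}$. By \eqref{hard}, $U\le-M$ on $[-r,r]$, where
\[
M=\frac{\log(1/\tau)-C|x_0|}{2(1+\delta)} .
\]
We may assume $M>0$. Let $g$ be the Green function of $\Omega_R$, and let $\bar g(z)$ be the mean of $g(z,t)$ over $t\in[-r,r]$. Then $\sup\bar g\le\log(R/r)+C$. Since $r/R\to0$ while $|x_0|/R$ is fixed, $\bar g(x_0)$ converges to
\[
g(x_0,0)=\operatorname{artanh}\sqrt{1-x_0^2/R^2}\ \ge\ \sqrt{1-x_0^2/R^2}.
\]
The maximum principle on $\Omega_R\setminus[-r,r]$ gives $U(z)\le\pi\ell\re\sqrt{R^2-z^2}-M\bar g(z)/\sup\bar g$. At $z=x_0$ this yields $M\le(1+o(1))\pi\ell R\log(R/r)$. As $\delta$ is arbitrary, (a) follows.

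For (b) we use the Bessel function $J_k$. It has type one and satisfies $|J_k(x)|\le|x/2|^k/k!$. Its maximum modulus on $\R$ is at least $ck^{-1/3}$ and is attained at a point $k+O(k^{1/3})$ (Watson, 1944, Chapters 3, 8 and 15). So $F(z)=J_k(\pi\ell_0z)/\max_\R|J_k|$ satisfies
\[
\int|F|^2d\mu\le\frac{C^k}{(k!)^2}\int x^{2k}e^{-b|x|^{2a}}dx
=\exp\Bigl(-2\bigl(1-\tfrac1{2a}\bigr)k\log k+O(k)\Bigr).
\]
Lemma \ref{lem:super} now gives (b) with $j_k=(1+o(1))k/(\pi\ell_0)$.
\end{proof}

\paragraph{Gaps and spectral lines.}
\begin{proof}[Proof of Proposition \ref{prop:gap}]
By \eqref{sandwich} it suffices to show that, for each $\ell>L_0$,
\begin{equation}\label{Vgap}
V_m(\ell)=m^{2s+2a+\max\{1,\,2\pi\gamma(\ell-L_0)\}+o(1)} .
\end{equation}
When $L_0=0$, the sine factor and the function $U_0$ below are omitted.

\emph{Lower bound on $V_m$.} The supersolution in the proof of Proposition \ref{prop:reg} gives $\lambda_j(\ell)\lesssim\jb j^{-2a}$ for all $j$. Next let $L_0<\ell_0<\ell$ and $N\ge a+1$, and consider the entire function
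\[
F(z)=\sin(\pi L_0z)\,\cos\Bigl(\pi(\ell_0-L_0)\sqrt{(z-e^k)^2-\gamma^2k^2}\Bigr)\,h_N(z-e^k).
\]
Its type is less than $\pi\ell$. It vanishes at the atoms of $\mu$, and outside the gap around $e^k$ it is bounded by $|h_N(x-e^k)|$. Hence $\int|F|^2d\mu\lesssim e^{-2ak}$. For large $k$, its maximum on $\R$ is attained in the gap and is at least $c\,e^{\pi(\ell_0-L_0)\gamma k}$. By Lemma \ref{lem:super}, some $j=e^k+O(k)$ satisfies $\lambda_j(\ell)\lesssim e^{-2ak-2\pi(\ell_0-L_0)\gamma k}$. Letting $\ell_0\uparrow\ell$ gives the lower bound in \eqref{Vgap}.

\emph{Upper bound on $V_m$.} If $j$ has distance at least $2$ from $G$, then \eqref{hard} gives $\lambda_j(\ell)\gtrsim\jb j^{-2a}$. By symmetry it remains to treat the $O(k)$ indices near the gap around $e^k$, for large $k$. Put $r=\gamma k+3$ and
\[
M=\frac{\log(1/\tau)-2ak}{2(1+\delta)}-C_\delta ,
\]
where $C_\delta$ is large. We may assume $M>0$. By \eqref{hard}, $U(x)\le-M$ for $r\le|x-e^k|\le e^k/2$.

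Let $\nu_0(x)$ be the number of atoms of $\mu$ in $Q_x$, and let $|x-e^k|<r$. The atoms are $1/L_0$ apart, so $e_i(x)\gtrsim e^{-2ak}$ for all $i<\nu_0(x)$. By \eqref{defnu}, either $U(x)\le-M$ or $\nu(x)\ge\nu_0(x)$.

The measure $\nu_0(x)dx$ is the Riesz measure of
\[
U_0(z)=\int_{-1/2}^{1/2}\log|\sin\pi L_0(z+t)|\,dt=\pi L_0|\im z|+O(1).
\]
So $U-U_0$ is subharmonic off the closed set $E=\{x\in\R:\ |x-e^k|\ge r\text{ or }U(x)\le-M\}$. Let $\omega(z)$ be the harmonic measure of $\{|x-e^k|\ge e^k/2\}$ in the slit plane $e^k+\Omega_r$. The function
\[
U(z)-U_0(z)-\pi(\ell-L_0)\re\sqrt{r^2-(z-e^k)^2}+M(1-\omega(z))
\]
is subharmonic off $E$, is bounded above, and is at most $C$ on $E$. It is therefore at most $C$ at $x_0$, which gives $M(1-\omega(x_0))\le\pi(\ell-L_0)r+C$. Since $r/e^k\to0$, we have $\omega(x_0)\to0$ uniformly. As $\delta$ is arbitrary,
\[
\log(1/\lambda_j(\ell))\le\bigl(2a+2\pi\gamma(\ell-L_0)+o(1)\bigr)k .
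\]
Summing over $|j|<m$ gives the upper bound in \eqref{Vgap}.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aurzada, F., Ibragimov, I. A., Lifshits, M. A. and van Zanten, J. H. (2008). Small deviations of smooth stationary Gaussian processes. arXiv:0803.4238.

Belomestny, D. and Goldenshluger, A. (2021). Density deconvolution under general assumptions on the distribution of measurement errors. \emph{Ann. Statist.} 49.

Berndtsson, B. and Ortega-Cerd\`a, J. (1995). On interpolation and sampling in Hilbert spaces of analytic functions. \emph{J. Reine Angew. Math.} 464.

Beurling, A. and Malliavin, P. (1962). On Fourier transforms of measures with compact support. \emph{Acta Math.} 107.

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. \emph{J. Amer. Statist. Assoc.} 107.

Cardot, H. and Johannes, J. (2010). Thresholding projection estimators in functional linear models. \emph{J. Multivariate Anal.} 101.

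Comte, F. and Johannes, J. (2010). Adaptive estimation in circular functional linear models. \emph{Math. Methods Statist.} 19. arXiv:0908.3392.

Comte, F. and Johannes, J. (2012). Adaptive functional linear regression. \emph{Ann. Statist.} 40.

Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. \emph{Ann. Statist.} 37.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. \emph{Ann. Statist.} 35.

H\"ormander, L. (1990). \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland.

Janz, D., Akhavan, A. and Tsybakov, A. B. (2026). Maximum effective dimension and information gain. arXiv:2608.24450.

Johannes, J. (2009). Nonparametric estimation in functional linear models with second order stationary regressors. arXiv:0901.4266.

Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{Int. Math. Res. Not.} 2015.

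Koosis, P. (1988, 1992). \emph{The Logarithmic Integral}, Vols. I and II. Cambridge University Press.

Meister, A. (2007). Deconvolving compactly supported densities. \emph{Math. Methods Statist.} 16.

Pathak, R., Wainwright, M. J. and Xiao, L. (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.

Poltoratski, A. (2013). A problem on completeness of exponentials. \emph{Ann. of Math.} 178.

Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.

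Widom, H. (1963, 1964). Asymptotic behavior of the eigenvalues of certain integral equations, I and II. \emph{Trans. Amer. Math. Soc.} 109 and \emph{Arch. Rational Mech. Anal.} 17.

\endgroup
\end{document}
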